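\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Short Proof of the Central Limit Theorem for Renormalized Separable Sample Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To test Kronecker product covariance matrices, Yu, Xie and Zhou established a central limit theorem for linear spectral statistics of renormalized separable sample covariance matrices whose dimension is of smaller order than the sample size. We give a short, self-contained proof of this theorem, with one misprinted sign in its centering corrected. A variance bound and one integration by parts formula, both obtained by varying a single entry of the data, yield the mean, the covariance, the Gaussian limit and the location of the spectrum. The proof uses no truncation, no martingale central limit theorem and no comparison with Gaussian matrices. It needs only four moments, and it also covers a non-diagonal row covariance combined with an arbitrary fourth moment.
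\end{abstract}

\section{Introduction}

Matrix-variate observations are often modeled as $Y_t=UX_tV'$, $t=1,\ldots,T$, where the $p\times q$ matrices $X_t$ have independent standardized entries. The covariance matrix of the vectorized observation is then the Kronecker product $VV'\otimes UU'$. A hypothesis on $UU'$ can be tested through the eigenvalues of $\sum_tY_tY_t'$. This sum pools $n=Tq$ columns, so $p/n$ is typically small. After centering and scaling, it takes the form
\begin{equation}\label{sp}
\bar S_p=(np)^{-1/2}\big\{A_p^{1/2}X_pB_nX_p'A_p^{1/2}-(\tr B_n)A_p\big\}.
\end{equation}
The main theorem of \citet{yu} is a central limit theorem for $\tr f(\bar S_p)$, with explicit centering and covariance, as $p/n\to0$ at an arbitrary rate.

When $p$ and $n$ are proportional, the basic result of this type is due to \citet{bs}. It was extended to general fourth moments and smooth test functions by \citet{ny}, and to separable models by \citet{blp}, \citet{lyz} and \citet{ren}. When $p/n\to0$, the limiting spectral distribution was found by \citet{by} for identity matrices $A_p,B_n$ and by \citet{wp} in general. Fluctuations in the identity case were studied by \citet{bao} and \citet{cp15}. For $A_p=I$, \citet{qly} allow a general $B_n$ when $p^2/n$ is bounded and more than six moments exist, and \citet{dw} allow a diagonal $B_n$ when $n$ grows like a power of $p$ and all moments exist.

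As far as we know, the proof of \citet{yu} is the only one available at the generality of their theorem. It truncates the entries and bounds $\|\bar S_p\|$ by means of \citet{cp12}. For diagonal $A_p$, it then combines a martingale central limit theorem, a tightness argument, nested infinite expansions of the mean and separate estimates near the real axis. Non-diagonal $A_p$ is reached by an interpolation with Gaussian matrices taken from \citet{blp}.

The first contribution of this paper is a proof that needs none of these steps. As a function of one entry $x$ of $X_p$, the matrix $\bar S_p$ is affine in the pair $(x,x^2-1)$. A \emph{first-order} expansion in this pair already produces the fourth cumulant, and a parity count shows that the whole remainder is negligible. The result is one integration by parts formula. It contains a free $n\times n$ matrix, and a suitable choice of that matrix sums all powers of $(p/n)^{1/2}$ in the mean at once. The bound on $\|\bar S_p\|$ is deduced from the mean at the end.

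The second contribution comes from the same argument. Four moments suffice in place of $4+\delta_0$, and we obtain a Gaussian approximation without assuming that $A_p$ is diagonal or that the fourth moment equals $3$.

Several tools are borrowed. Approximate integration by parts for resolvents goes back to \citet{kkp}. Its combination with a differential equation for the characteristic function follows \citet{lp}; see also \citet{shch}. The closest use of such expansions in our regime is \citet{bao}, who truncates and expands to fourth order in $x$. Treating $x$ and $x^2-1$ as separate variables is in the spirit of \citet{moo}, and parity counts are familiar from isotropic local laws \citep{bekyy}. Our choice of the free matrix follows the Gaussian calculation of \citet{hklnp}, and the continuity argument in the spectral parameter is that of \citet{esy}. Excluding outlying eigenvalues through the mean is the idea of \citet{ht} and \citet{schultz}. As in \citet{ny}, we pass to test functions by the formula of \citet{hs}.

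Section \ref{sec:lss} states the results and Section \ref{sec:disc} comments on them. All proofs are in the supplementary material, which starts in Section \ref{sec:supp}.

\section{Linear spectral statistics}\label{sec:lss}

\subsection{Preliminaries and the main theorem}

\begin{condition}\label{c1}
The matrices in (\ref{sp}) satisfy the following.
\begin{enumerate}
\item The entries $x_{kj}$ of the $p\times n$ matrix $X_p$ are independent copies of a real random variable with mean $0$, variance $1$ and fourth moment $\nu_4<\infty$.
\item The ratio $p/n$ tends to $0$ as $p\to\infty$.
\item $A_p$ and $B_n$ are deterministic, real, symmetric and non-negative definite. Their eigenvalues $a_1\ge\cdots\ge a_p$ and $b_1\ge\cdots\ge b_n$ are bounded uniformly in $p$, and their empirical spectral distributions have weak limits other than the point mass at $0$.
\end{enumerate}
\end{condition}

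This is Condition 1 of \citet{yu} without the moment of order $4+\delta_0$. We next recall their centering. Put
\[
y=(p/n)^{1/2},\qquad \beta=\frac1n\tr B_n^2,\qquad \kappa=\frac{\nu_4-3}{n}\sum_{j=1}^n(B_n)_{jj}^2,\qquad c=\limsup_p a_1b_1 .
\]
For $z\in\mathbb C^+$, the equations
\begin{equation}\label{system}
m_p(z)=-\frac1p\sum_{k=1}^p\tilde\epsilon_k(z),\qquad s_p(z)=-\frac1p\sum_{k=1}^pa_k\tilde\epsilon_k(z),\qquad \tilde\epsilon_k(z)=\frac1{z+a_k\beta s_p(z)}
\end{equation}
have a unique solution with $s_p(z)\in\mathbb C^+$, and $m_p(z)=\int(t-z)^{-1}dF_p(t)$ for a probability distribution $F_p$ \citep{wp}. This fact is needed to state the theorem, and it is the only result of random matrix theory that we quote. Define
\[
\mathcal A_p=\kappa+\beta\Big\{1-\frac\beta p\sum_{k=1}^pa_k^2\tilde\epsilon_k^2\Big\}^{-1},\qquad
\mathcal X_p=-\frac{\mathcal A_p}{p^2}\sum_{k=1}^pa_k^2\tilde\epsilon_k^3-\frac{\mathcal Y_p}{p}\sum_{k=1}^p\frac{a_k\tilde\epsilon_k^2}{1-\mathcal Y_pa_k\tilde\epsilon_k},
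\]
where $\mathcal Y_p=\mathcal Y_p(z)$ is the solution $x=o(1)$ of
\begin{equation}\label{Y}
x=\beta\Big\{\frac{\mathcal A_p}{p^2}\sum_{k=1}^pa_k^3\tilde\epsilon_k^3+s_p\Big\}+\frac1n\sum_{j=1}^n\frac{b_j^2\mathcal D_p(x)}{1-yb_j\mathcal D_p(x)},\qquad
\mathcal D_p(x)=\frac1p\sum_{k=1}^p\frac{a_k\tilde\epsilon_k}{1-xa_k\tilde\epsilon_k}.
\end{equation}
We show below that, for large $p$, these functions are well defined and analytic outside any fixed neighborhood of $[-2c,2c]$.

Let $\mathcal M$ be the class of functions analytic in a neighborhood of $[-2c,2c]$. All contours surround this interval once counterclockwise, and the test functions are analytic on and inside them. For $f\in\mathcal M$, set
\[
G_p(f)=\tr f(\bar S_p)-p\int f\,dF_p+\frac{p}{2\pi\ii}\oint_{\mathcal C}f(z)\mathcal X_p(z)\,dz .
\]
If an eigenvalue lies outside the domain of $f$, we give $\tr f(\bar S_p)$ an arbitrary value. By Theorem \ref{general}(a), this event has probability tending to zero.

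\begin{theorem}[Linear spectral statistics]\label{main}
Suppose that Condition \ref{c1} holds, that $\kappa$ converges, and that $A_p$ is diagonal or $\nu_4=3$. For $f_1,\ldots,f_l\in\mathcal M$, the vector $(G_p(f_1),\ldots,G_p(f_l))$ converges in distribution to a centered Gaussian vector $(Y(f_1),\ldots,Y(f_l))$ with
\[
\E\{Y(f_j)Y(f_k)\}=-\frac1{4\pi^2}\oint_{\mathcal C_1}\oint_{\mathcal C_2}f_j(z_1)f_k(z_2)\Lambda(z_1,z_2)\,dz_1dz_2 .
\]
Here $\Lambda=\partial_{z_1}\partial_{z_2}\lim_pp^{-1}\sum_{k=1}^p\vartheta_k$, where
\[
\vartheta_k(z_1,z_2)=a_k^2\tilde\epsilon_k(z_1)\tilde\epsilon_k(z_2)\bigg\{\frac{2\beta^2p^{-1}\sum_{i<k}a_i^2\tilde\epsilon_i(z_1)\tilde\epsilon_i(z_2)}{1-\beta p^{-1}\sum_{i<k}a_i^2\tilde\epsilon_i(z_1)\tilde\epsilon_i(z_2)}+\kappa+2\beta\bigg\}.
\]
\end{theorem}

\begin{remark}\label{rem}
This is Theorem 1 of \citet{yu}, with two clarifications. First, the convergence of $\kappa$ is implicit there, because it is equivalent to the existence of the limit defining $\Lambda$. Second, the main text of their arXiv version prints (\ref{Y}) with $-\mathcal A_p$ in place of $\mathcal A_p$, whereas the derivation in Section G.2 of their supplement gives the sign used here. With the printed sign the conclusion fails: for $A_p=I$, $B_n=I$, $\nu_4=3$ and $f(t)=t^4$, the limit would have mean $2$. Both points are checked in Section \ref{sec:thm1}.
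\end{remark}

\subsection{General $A_p$ and $\nu_4$}\label{sec:gen}

Theorem \ref{main} will be deduced from a statement in matrix form. From now on we write $A,B,X,S$ for $A_p,B_n,X_p,\bar S_p$. Let $\alpha_k$ be the $k$th column of $A^{1/2}$, and put
\[
\av{M}=\frac1p\tr M,\qquad \av{M_1;M_2}=\frac1p\sum_{k=1}^p(\alpha_k'M_1\alpha_k)(\alpha_k'M_2\alpha_k).
\]
For a complex number $\omega$, let $R_\omega=-(zI+\omega A)^{-1}$, and let $R(z)=R_{\beta s_p(z)}$. Then (\ref{system}) reads $m_p=\av R$ and $s_p=\av{AR}$. Define
\[
\Gamma(z_1,z_2)=\av{A^2R(z_1)R(z_2)},\qquad \tilde\Gamma(z_1,z_2)=\av{R(z_1);R(z_2)},
\]
\[
\mu(z)=\partial_{z_1}\{\kappa\tilde\Gamma-\log(1-\beta\Gamma)\}\big|_{z_1=z_2=z},\qquad
\Lambda_p=\partial_{z_1}\partial_{z_2}\{\kappa\tilde\Gamma-2\log(1-\beta\Gamma)\}.
\]
The ratio $p/n$ enters through
\[
\psi(s)=\frac1n\sum_{j=1}^n\frac{b_j^2s}{1+yb_js},\qquad \Psi(\omega)=\psi(\av{AR_\omega}).
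\]
Let $\omega_*(z)$ be the fixed point of $\Psi$ near $\beta s_p(z)$, given by Lemma \ref{stab} below, and let $R_*=R_{\omega_*}$.

\begin{theorem}[General row covariance]\label{general}
Suppose that Condition \ref{c1} holds.
\begin{enumerate}
\item[(a)] For every $d>0$, $\Pr(\|S\|>2c+d)\to0$.
\item[(b)] If $f\in\mathcal M$ is real on the real axis, then $\E\exp\{\ii G_p^*(f)\}-\exp\{-\sigma_p^2(f)/2\}\to0$, where
\begin{align*}
G_p^*(f)&=\tr f(S)+\frac1{2\pi\ii}\oint_{\mathcal C}f(z)\{\tr R_*(z)+\mu(z)\}\,dz,\\
\sigma_p^2(f)&=-\frac1{4\pi^2}\oint_{\mathcal C_1}\oint_{\mathcal C_2}f(z_1)f(z_2)\Lambda_p(z_1,z_2)\,dz_1dz_2 .
\end{align*}
\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec:disc}

The two alternative assumptions of Theorem \ref{main} serve one purpose: each gives $\kappa\tilde\Gamma=\kappa\Gamma$. Without them the eigenvectors of $A$ enter through $\tilde\Gamma$, as they do in the proportional regime \citep{ny,ren}. The law of the entries enters the proof only through $\nu_4$ and the quantity $\varepsilon$ in (\ref{eps}). It may therefore vary with $p$, provided that a moment of order $4+\delta_0$ stays bounded.

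Our bound on $\|S\|$ holds in probability, which is all that Theorem \ref{main} requires. We do not prove the almost sure version stated as a lemma in \citet{yu}. The assumption $p/n\to0$ is essential to the method, since the error of the first-order expansion is bounded by a quantity containing $(p/n)^{1/2}$.

\section{Supplementary material}\label{sec:supp}

Section \ref{sec:outline} outlines the proof and treats the deterministic equations. Section \ref{sec:entry} proves the variance bound and the integration by parts formula. Sections \ref{sec:nonrandom} and \ref{sec:random} apply them to the resolvent, and Section \ref{sec:end} proves the theorems.

A prime denotes transposition without conjugation, a dot denotes differentiation in $z$, and $e_j$ is a coordinate vector. We write $\|\cdot\|$ for the Euclidean or spectral norm, $N=np$, and $G(z)=(S-zI)^{-1}$. Throughout, $d>0$ is fixed, $p$ is large, and
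\[
\Omega=\{z\in\mathbb C:\operatorname{dist}(z,[-2c,2c])>d\}.
\]
Constants $K$, and those implied by $O(\cdot)$, may depend on $d$, on $\nu_4$ and on the bounds for quantities declared bounded. They do not depend on $p$ or on spectral parameters. Let $\eta$ be the minimum of $1$ and of $|\Im z|$ over all spectral parameters $z$ present. We write $U\lesssim V$, or $U=O_\eta(V)$, if $|U|\le K\eta^{-K}V$.

\appendix

\section{Outline of the proof}\label{sec:outline}

The object of study is
\[
\xi(z)=\tr\{G(z)-R_*(z)\},\qquad z\in\Omega\setminus\mathbb R .
\]
We first show that $\E|\xi(z)|^2\lesssim1$, and then that $\xi-\mu$ is asymptotically Gaussian at fixed non-real points. Since the first bound is polynomial in $\eta^{-1}$, the second statement can be integrated against a weight that vanishes to high order on the real axis. This gives both parts of Theorem \ref{general}. Theorem \ref{main} then follows by rewriting the centering and the covariance. We begin with the deterministic input.

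\begin{lemma}[Stability]\label{stab}
The distribution $F_p$ is supported in $[-2c-d,2c+d]$, and $s_p$ extends analytically to $\Omega$ with $s_p(\bar z)=\overline{s_p(z)}$. There is a constant $\delta>0$ such that the following hold for $z\in\Omega$.
\begin{enumerate}
\item[(a)] $\|R\|\le K$ and $\beta\av{A^2RR^*}\le1-\delta$. Hence $|\beta\Gamma|\le1-\delta$ on $\Omega^2$.
\item[(b)] On the disc $\mathcal U=\{\omega:|\omega-\beta s_p|\le\delta\}$ we have $\|R_\omega\|\le K$ and $|\partial_\omega\Psi|\le1-\delta$. If $\gamma=o(1)$ uniformly in $z$, the equation $\omega=\Psi(\omega)+\gamma$ has a unique solution in $\mathcal U$. It equals $\beta s_p+O(y+|\gamma|)$, and it is analytic in $z$ if $\gamma$ is.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c_p=a_1b_1$ and $\tau=\beta\av{A^2RR^*}$, and note that $\beta\le b_1^2$. For $z\in\mathbb C^+$, the imaginary part of $s_p=\av{AR}$ gives
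\[
(1-\tau)\Im s_p=\av{ARR^*}\Im z\ge\frac{\tau\Im z}{\beta a_1}>0 .
\]
Thus $\tau<1$, and $\beta|s_p|^2\le\tau<1$ by the Cauchy--Schwarz inequality. It follows that
\begin{equation}\label{upper}
|\beta s_p|\le b_1,\qquad \tau\le c_p/(c_p+\Im z),\qquad \|R\|\le1/\Im z .
\end{equation}
If $|z|>2c_p$ and $|\omega|\le b_1$, then
\begin{equation}\label{outer}
\|R_\omega\|\le(|z|-c_p)^{-1},\qquad \beta\av{A^2R_\omega R_\omega^*}\le c_p^2(|z|-c_p)^{-2}<1 .
\end{equation}
Since $\partial_\omega R_\omega=AR_\omega^2$, the map $\omega\mapsto\beta\av{AR_\omega}$ is then a contraction of the disc $|\omega|\le b_1$. Its fixed point is analytic in $|z|>2c_p$, is real for real $z$, and equals $\beta s_p$ on $\mathbb C^+$. On all of $\mathbb C^+$, $s_p$ is analytic by uniqueness and the implicit function theorem, as $\tau<1$. Reflection gives the extension, and Stieltjes inversion gives the support. Every $z\in\Omega$ satisfies $|\Im z|>d/2$ or $|z|>2c_p+d/4$, so (a) follows from (\ref{upper}) and (\ref{outer}).

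On bounded sets, $\psi(s)=\beta s+O(y)$ and $\partial_s\psi=\beta+O(y)$. Hence $\Psi(\beta s_p)=\beta s_p+O(y)$. For $\omega$ in a small fixed disc around $\beta s_p$, part (a) bounds $\|R_\omega\|$, and
\begin{equation}\label{dPsi}
\partial_\omega\Psi(\omega)=\beta\Gamma(z,z)+O(y+|\omega-\beta s_p|).
\end{equation}
After decreasing $\delta$, the map $\Psi+\gamma$ is therefore a contraction of $\mathcal U$ with constant $1-\delta$. Its iterates from $\beta s_p$ converge uniformly in $z$, which proves (b).
\end{proof}

Taking $\gamma=0$ defines $\omega_*$ and gives $\|R_*-R\|=O(y)$. Differentiating $s_p=\av{AR}$ gives
\begin{equation}\label{dot}
\dot R=R(I+\beta\dot s_pA)R,\qquad \dot s_p=\av{A\dot R}=\frac{\av{AR^2}}{1-\beta\Gamma(z,z)} .
\end{equation}
In particular, $\mu$ and $\Lambda_p$ are analytic and uniformly bounded on $\Omega$ and $\Omega^2$.

\section{Expansion in one entry}\label{sec:entry}

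\subsection{Variance bound and integration by parts}

A \emph{word} $Q$ is a product of a bounded number of factors, each a deterministic matrix of bounded norm or a resolvent $G(z)$ at some non-real point. The transpose of a word is a word, and $\|Q\|\lesssim1$. For each resolvent factor, write $Q=Q_1GQ_2$ and put $Q_-=Q_1G$ and $Q_+=GQ_2$. The derivative of $Q$ with respect to $S$ in a direction $\Delta$ is $-\sum_GQ_-\Delta Q_+$, where $\sum_G$ runs over the resolvent factors.

Given a list, of bounded length, of pairs $(\theta_l,z_l)$ with $\theta_l$ bounded and $z_l\in\Omega\setminus\mathbb R$, define
\[
\Phi=\exp\Big\{\ii\sum_l\theta_l\tr G(z_l)\Big\},\qquad J=-\ii\sum_l\theta_lG(z_l)^2 .
\]
We always take the list to be invariant under complex conjugation, so that $|\Phi|=1$. The derivative of $\Phi$ in the direction $\Delta$ is $\Phi\tr(J\Delta)$. The empty list gives $\Phi=1$ and $J=0$.

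Let $C$ be a deterministic complex symmetric $n\times n$ matrix of bounded norm that commutes with $B$. Put
\[
S_C=N^{-1/2}A^{1/2}\{XCX'-(\tr C)I\}A^{1/2},\qquad P=\beta_CA+yS_{BC},
\]
where $\beta_C=n^{-1}\tr(BC)$, and put $\kappa_C=(\nu_4-3)n^{-1}\sum_jB_{jj}C_{jj}$. Note that $S_B=S$. Every entry of $XBCX'-(\tr BC)I$ has second moment at most $Kn$, so $\E\av{S_{BC}S_{BC}^*}\le K$. By the Cauchy--Schwarz inequality, every word satisfies
\begin{equation}\label{P}
\E|\av{PQ}-\beta_C\av{AQ}|^2\lesssim y^2 .
\end{equation}
Finally, let
\begin{equation}\label{eps}
\varepsilon^2=y^2+\E\big[(1+x_{11}^2)^2\min\{1,(1+x_{11}^2)^2/N\}\big],
\end{equation}
which tends to zero by dominated convergence.

\begin{lemma}[Variance]\label{variance}
For every word $Q$, $\var(\tr Q)\lesssim1$.
\end{lemma}

\begin{lemma}[Integration by parts]\label{ibp}
For every word $Q$,
\begin{align*}
\E\,\Phi\tr(S_CQ)={}&\E\,\Phi\big\{2\av{PQAJ}+\kappa_C\av{Q;J}\big\}\\
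&-\sum_G\E\,\Phi\big\{\av{PQ_-}\tr(AQ_+)+\av{PQ_-AQ_+'}+\kappa_C\av{Q_-;Q_+}\big\}+O_\eta(\varepsilon).
\end{align*}
\end{lemma}

\subsection{Dependence on one entry}

Fix $(k,j)$, and suppress these indices. Write $x=x_{kj}$ and $\alpha=\alpha_k$, and let $\E_x$ be the expectation over $x$ alone. Define
\[
h=N^{-1/2}\alpha,\qquad v_C=N^{-1/2}A^{1/2}XCe_j,\qquad v_C^0=\E_xv_C=v_C-xC_{jj}h,
\]
\[
u=xv_B^0+\tfrac12(x^2-1)B_{jj}h,\qquad w=xv_C^0+(x^2-1)C_{jj}h=xv_C-C_{jj}h .
\]
The vector $v_C$ does not depend on the index $k$. With $S^0=\E_xS$, multiplying out gives
\begin{equation}\label{affine}
S=S^0+\alpha u'+u\alpha',\qquad S_C=\sum_{k,j}\alpha w',\qquad \E_xw=0 .
\end{equation}
For $0\le t\le1$, a superscript $t$ on a function of $S$ means that it is evaluated at the real symmetric matrix $S^t=S^0+t(\alpha u'+u\alpha')$.

Call the five vectors $u,w,v_B,v_C,h$ \emph{short}. Their norms are at most $K\ell$, where
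\[
\ell=(1+|x|)(\|v_B^0\|+\|v_C^0\|)+N^{-1/2}(1+x^2).
\]
Let $r=\min(\ell,\ell^2)$. For a word $Q$ not depending on $(k,j)$, let $\rho_Q$ be the maximum of $|q'Q^t\alpha|$ over $t\in[0,1]$ and short $q$. Both lemmas rest on the bounds
\begin{equation}\label{two}
\sum_{k,j}\E r^2\le K\varepsilon^2,\qquad \sum_{k,j}\E\rho_Q^2\lesssim1 .
\end{equation}

To prove the first bound, note that the $p$ coordinates of $XCe_j$ have bounded fourth moments. Thus $\E\|v_C^0\|^4\le\E\|v_C\|^4\le Kn^{-2}$, and likewise for $B$. As $v_B^0$ and $v_C^0$ are independent of $x$,
\[
\E r^2\le Kn^{-2}+K\,\E\min\{N^{-1}(1+x^2)^2,N^{-2}(1+x^2)^4\}=K\varepsilon^2/N .
\]

For the second bound, the resolvent identity gives $\|Q^t-Q^0\|\lesssim\min(1,\ell)$. Put $\rho^0=|(v_B^0)'Q^0\alpha|+|(v_C^0)'Q^0\alpha|+N^{-1/2}$, which is independent of $x$. Then
\[
\rho_Q\lesssim r+(1+x^2)\rho^0,\qquad \rho^0\lesssim|v_B'Q\alpha|+|v_C'Q\alpha|+r+N^{-1/2}(1+|x|).
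\]
By independence, $\E\rho_Q^2\lesssim\E r^2+\E(\rho^0)^2$. It remains to note that
\[
\sum_{k,j}\E|v_C'Q\alpha_k|^2=\sum_j\E\|A^{1/2}Q'v_C\|^2\lesssim\sum_j\E\|v_C\|^2\le K,
\]
and likewise for $B$. This proves (\ref{two}).

\subsection{Proof of Lemma \ref{variance}}

We use the Efron--Stein inequality \citep[Theorem 3.1]{blm}. It states that if $Z$ is a square integrable function of independent variables, and $Z_i$ is a function of all of them but the $i$th, then $\var Z\le\sum_i\E|Z-Z_i|^2$. Take $C=B$ above. Since
\[
\partial_t\tr Q^t=-\sum_Gu'\{Q_+^tQ_-^t+(Q_+^tQ_-^t)'\}\alpha,
\]
the difference $|\tr Q-\tr Q^0|$ is at most a sum of boundedly many terms $\rho_{\tilde Q}$. The lemma follows from (\ref{two}). \qed

\subsection{Proof of Lemma \ref{ibp}}

The derivative of $\Phi\,q_2'Q\alpha$ with respect to $S$ in the direction $\alpha q_1'+q_1\alpha'$ is the bilinear expression
\begin{equation}\label{L}
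L(q_1,q_2)=\Phi\Big[2(q_2'Q\alpha)(\alpha'Jq_1)-\sum_G\big\{(q_2'Q_-q_1)(\alpha'Q_+\alpha)+(q_2'Q_-\alpha)(q_1'Q_+\alpha)\big\}\Big].
\end{equation}
Since $\E_xw=0$, we have $\E\,\Phi^0w'Q^0\alpha=0$. Therefore (\ref{affine}) gives the exact identity
\begin{equation}\label{exact}
\E\,\Phi\tr(S_CQ)=\sum_{k,j}\E\,w'(\Phi Q-\Phi^0Q^0)\alpha=\sum_{k,j}\E\int_0^1L^t(u,w)\,dt .
\end{equation}

We claim that the value of $t$ is immaterial: for short $q_1,q_2$,
\begin{equation}\label{swap}
\sum_{k,j}\E\sup_t|L^t(q_1,q_2)-L^0(q_1,q_2)|\lesssim\varepsilon .
\end{equation}
Up to a bounded factor, each term of $L^t$ is a product of two bilinear forms of words, whose four arguments are $q_1,q_2,\alpha,\alpha$. Hence $L^t\lesssim\ell^2$. Differentiation in $t$ inserts $\alpha u'+u\alpha'$. So each term of $\partial_tL^t$ is a product of three such forms, whose six arguments are $q_1,q_2,u,\alpha,\alpha,\alpha$. Three short vectors cannot be paired among themselves, so at least one form pairs a short vector with $\alpha$. Hence $\partial_tL^t\lesssim\rho\ell^2$, where $\rho$ is the sum of $\rho_{\tilde Q}$ over the words that occur and their transposes. Use the bound on $\partial_tL^t$ when $\ell\le1$ and the bound on $L^t$ when $\ell>1$. This gives $L^t-L^0\lesssim\rho r+r^2$, and (\ref{swap}) follows from (\ref{two}) and the Cauchy--Schwarz inequality.

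Now replace $L^t$ by $L^0$ in (\ref{exact}). The form $L^0$ does not depend on $x$, and the pair $(x,x^2-1)$ has variances $1$ and $\nu_4-1$ and covariance $\nu_3=\E x^3$. Also,
\[
\E_xL^0(v_B,v_C)=L^0(v_B^0,v_C^0)+B_{jj}C_{jj}L^0(h,h).
\]
By bilinearity,
\begin{align*}
\E_xL^0(u,w)=\E_x\big[&L^0(v_B,v_C)+\tfrac12(\nu_4-3)B_{jj}C_{jj}L^0(h,h)\\
&+\nu_3C_{jj}L^0(v_B,h)+\tfrac12\nu_3B_{jj}L^0(h,v_C)\big].
\end{align*}
Use (\ref{swap}) once more to replace $L^0$ by $L^1=L$ on the right, and sum over $k$ and $j$. Since
\[
\sum_k\alpha\alpha'=A,\qquad \sum_jv_Bv_C'=N^{-1}A^{1/2}XBCX'A^{1/2}=P/p,
\]
formula (\ref{L}) turns the first term into the three terms of the lemma that contain $P$. It turns the second term into the two that contain $\kappa_C$.

The sum of the third term is a bounded combination of expressions
\[
N^{-1/2}\Phi\Big\{\sum_k(\alpha_k'Q_1\alpha_k)\alpha_k\Big\}'Q_2\Big\{\sum_jC_{jj}v_B\Big\}
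\]
with words $Q_1,Q_2$. The first vector has norm $O_\eta(p^{1/2})$. The second is $N^{-1/2}A^{1/2}XB(C_{11},\ldots,C_{nn})'$, whose squared norm has bounded expectation. The contribution is thus $O_\eta(n^{-1/2})$, and $n^{-1/2}\le\varepsilon$. The fourth term is the same with $B$ and $C$ exchanged. \qed

\section{The non-random part}\label{sec:nonrandom}

\subsection{The resolvent equation}

Choose a constant $\delta_1>0$ such that $|s-s_p|\le\delta_1$ implies $\psi(s)\in\mathcal U$. Let $z\in\Omega\setminus\mathbb R$, let $s$ be a deterministic number with $|s-s_p(z)|\le\delta_1$, and put
\[
\omega=\psi(s),\qquad C=B(I+ysB)^{-1},\qquad \zeta=\tr(AG)-ps .
\]
Then $\|C-B\|=O(y)$, $C+ysBC=B$ and $s\beta_C=\omega$, so that $S_C+sP=S+\omega A$.

Here and below, $M$ is a deterministic matrix of bounded norm. Apply Lemma \ref{ibp} to $Q=R_\omega MG$, for which $Q_-=Q$ and $Q_+=G$. Write $\av{PQ}\tr(AG)=s\tr(PQ)+\zeta\av{PQ}$ and move the first part to the left. As $GS=I+zG$, the trace on the left becomes
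\[
\tr\{(S+\omega A)Q\}=\tr(R_\omega M)+\tr\{(zI+\omega A)R_\omega MG\}=-\tr M(G-R_\omega).
\]
We obtain
\begin{equation}\label{master}
\E\,\Phi\tr M(G-R_\omega)=\E\,\Phi\big\{\zeta\av{PQ}+\av{PQA(G-2J)}+\kappa_C\av{Q;G-J}\big\}+O_\eta(\varepsilon).
\end{equation}

\subsection{The bias is bounded}

\begin{lemma}[Deterministic equivalent]\label{bias}
For $z\in\Omega\setminus\mathbb R$, we have $\E|\tr M(G-R_*)|^2\lesssim1$.
\end{lemma}

\begin{proof}
By Lemma \ref{variance}, it suffices to show that $\E\tr M(G-R_*)\lesssim1$. Let $s=\E\av{AG}$, and suppose first that $|s-s_p|\le\delta_1$. Lemma \ref{variance} gives $\E|\zeta|^2\lesssim1$. So (\ref{master}) with $\Phi=1$, together with (\ref{P}), yields
\[
\E\tr M(G-R_\omega)\lesssim1 .
\]
With $M=A$ this reads $s-\av{AR_\omega}\lesssim1/p$. Applying $\psi$ gives $\omega-\Psi(\omega)\lesssim1/p$, and then $\omega-\omega_*\lesssim1/p$ because $\Psi$ is a contraction. Thus $\|R_\omega-R_*\|\lesssim1/p$, and the required bound holds at $z$. Its case $M=A$ shows that, for some constant $K$,
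\begin{equation}\label{boot}
|s-s_p|\le\delta_1\quad\text{implies}\quad|s-s_p|\le K\eta^{-K}p^{-1}+Ky .
\end{equation}

Suppose that $\eta\ge p^{-1/(2K)}$. The vertical half-line from $z$ away from the real axis stays in $\Omega$, and along it the last bound in (\ref{boot}) is less than $\delta_1$. On this half-line $|s-s_p|$ is continuous, tends to zero at infinity, and by (\ref{boot}) never equals $\delta_1$. Hence $|s-s_p|<\delta_1$ at $z$, as we supposed. If instead $\eta<p^{-1/(2K)}$, then trivially $\tr M(G-R_*)\lesssim p\le\eta^{-2K}$.
\end{proof}

\section{The random part}\label{sec:random}

In this section all spectral parameters are fixed in $\Omega\setminus\mathbb R$, and $U\simeq V$ means $\E|U-V|^2\to0$. We abbreviate $G_i=G(z_i)$ and $R_i=R(z_i)$ for $i=1,2$.

\subsection{Products of two resolvents}

\begin{lemma}[First-order limits]\label{first}
We have
\[
\av{MG_1}\simeq\av{MR_1},\qquad \av{MG_1;G_2}\simeq\av{MR_1;R_2},\qquad \av{MG_1AG_2}\simeq\frac{\av{MR_1AR_2}}{1-\beta\Gamma(z_1,z_2)} .
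\]
For $M$ not depending on $z_2$, the last two relations may be differentiated in $z_2$.
\end{lemma}

\begin{proof}
The first relation follows from Lemma \ref{bias} and $\|R_*-R\|=O(y)$. Next, apply Lemma \ref{bias} with $A^{1/2}DA^{1/2}M$ in place of $M$, and average over all diagonal matrices $D$ with entries $\pm1$. This gives
\[
\sum_k\E|\alpha_k'M(G-R_*)\alpha_k|^2\lesssim1,
\]
which implies the second relation.

For the third, apply Lemma \ref{ibp} with $\Phi=1$, $C=B$ and $Q=R_2MG_1AG_2$, and divide by $p$. By (\ref{P}) and $G_2S=I+z_2G_2$,
\[
\E\{\av{AR_2MG_1}+z_2\av Q\}=-\beta\,\E\{\av{AR_2MG_1}\av{AG_1AG_2}+\av{AQ}\av{AG_2}\}+o(1).
\]
Insert the first relation, and use $\{z_2I+\beta s_p(z_2)A\}Q=-MG_1AG_2$. We get
\[
\E\av{MG_1AG_2}=\av{MR_1AR_2}\{1+\beta\,\E\av{AG_1AG_2}\}+o(1).
\]
The case $M=A$ shows that the factor in braces is $(1-\beta\Gamma)^{-1}+o(1)$. Lemma \ref{variance} then removes the expectation on the left.

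Finally, both sides of each relation are analytic in $z_2$ and have deterministic bounds that are locally uniform. Cauchy's formula and dominated convergence therefore allow differentiation.
\end{proof}

\subsection{Finite-dimensional distributions}

\begin{lemma}[Stieltjes transform]\label{fdd}
We have $\E\xi(z)-\mu(z)\to0$. For a fixed list $(\theta_l,z_l)$ as in Section \ref{sec:entry}, let
\[
Z=\sum_l\theta_l\{\xi(z_l)-\mu(z_l)\},\qquad \sigma^2=\sum_{l,m}\theta_l\theta_m\Lambda_p(z_l,z_m).
\]
Then $\E\exp(\ii Z)-\exp(-\sigma^2/2)\to0$.
\end{lemma}

\begin{proof}
In (\ref{master}) take $s=\av{AR_*}=s_p+O(y)$, so that $\omega=\omega_*$ and $\zeta=\tr A(G-R_*)$. Take also $M=I+\beta\dot s_pA$, so that $RMR=\dot R$ by (\ref{dot}). The left side of (\ref{master}) is then $\E\,\Phi(\xi+\beta\dot s_p\zeta)$. On the right side, $\beta_C=\beta+O(y)$ and $\kappa_C=\kappa+O(y)$. By (\ref{P}) and Lemma \ref{first} with $z_1=z$,
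\[
\av{PQ}\simeq\beta\dot s_p,\qquad \av{PQAG_2}\simeq\frac{\beta\,\partial_{z_1}\Gamma}{1-\beta\Gamma},\qquad \av{Q;G_2}\simeq\partial_{z_1}\tilde\Gamma .
\]
Since $\zeta$ is bounded in $L^2$ by Lemma \ref{bias}, the first relation shows that the terms containing $\zeta$ cancel up to $o(1)$. Use the other two relations at $z_2=z$ for the factor $G$. For the factor $-J=\ii\sum_l\theta_l\dot G(z_l)$, use their derivatives at $z_2=z_l$. The result is
\begin{equation}\label{stein}
\E\,\Phi\,\xi(z)=\Big\{\mu(z)+\ii\sum_l\theta_l\Lambda_p(z,z_l)\Big\}\E\Phi+o(1).
\end{equation}
The empty list gives the first assertion.

For $0\le t\le1$, let $\varphi(t)=\E\exp(\ii tZ)$. Up to a deterministic factor of modulus one, $\exp(\ii tZ)$ is the function $\Phi$ of the list $(t\theta_l,z_l)$. Hence (\ref{stein}) gives $\partial_t\varphi=-t\sigma^2\varphi+o(1)$, uniformly in $t$. As $\sigma^2$ is bounded, multiplying by $\exp(t^2\sigma^2/2)$ and integrating over $[0,1]$ completes the proof.
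\end{proof}

\section{Proof of the theorems}\label{sec:end}

\subsection{Proof of Theorem \ref{general}}

Let $f\in\mathcal M$ be real on the real axis. Take $d$ so small that the contours lie in $\Omega$ and $f$ is analytic near the rectangle $|\Re z|\le2c+3d$, $|\Im z|\le3d$. By Lemma \ref{bias}, there is an integer $\nu\ge1$ such that $\xi(z)-\mu(z)$ has $L^2$ norm at most $K\eta^{-\nu}$ on $\Omega\setminus\mathbb R$.

Choose smooth even functions $\chi_1,\chi_2:\mathbb R\to[0,1]$. Let $\chi_1(t)$ equal $1$ for $|t|\le2c+2d$ and $0$ for $|t|\ge2c+3d$, and let $\chi_2(t)$ equal $1$ for $|t|\le2d$ and $0$ for $|t|\ge3d$. Put
\[
\chi(t_1+\ii t_2)=\chi_2(t_2)\sum_{m=0}^{\nu}\chi_1^{(m)}(t_1)\frac{(\ii t_2)^m}{m!},\qquad \Theta=\frac1\pi f\,\frac{\partial\chi}{\partial\bar z}.
\]
The function $\Theta$ is smooth with compact support in $\Omega$, and $\Theta(\bar z)=\overline{\Theta(z)}$. The sum telescopes under $\partial/\partial\bar z$, so $\Theta(z)=O(|\Im z|^\nu)$. Let $d^2z$ denote area measure. For real $\lambda$ and for $H$ analytic on $\Omega$, the Cauchy--Pompeiu formula and Green's formula give
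\begin{equation}\label{HS}
\int\frac{\Theta(z)}{\lambda-z}\,d^2z=f(\lambda)\chi_1(\lambda),\qquad \int\Theta H\,d^2z=-\frac1{2\pi\ii}\oint_{\mathcal C}fH\,dz .
\end{equation}
Therefore
\begin{equation}\label{Zf}
Z_f:=\int\Theta\,(\xi-\mu)\,d^2z=\tr(f\chi_1)(S)+\frac1{2\pi\ii}\oint_{\mathcal C}f\,(\tr R_*+\mu)\,dz .
\end{equation}
The integrand $\Theta(\xi-\mu)$ is bounded in $L^2$, uniformly in $z$ and $p$. So $\E Z_f\to0$, by Lemma \ref{fdd} and dominated convergence.

\emph{Part (a).} Take $f=1$. As $z\to\infty$, $\tr R_*+\mu=-p/z+O(p|z|^{-2})$, so the last term of (\ref{Zf}) equals $-p$. Hence $\E\tr(1-\chi_1)(S)\to0$. This quantity bounds the expected number of eigenvalues with $|\lambda|\ge2c+3d$. Since $d$ can be arbitrarily small, (a) follows.

\emph{Part (b).} By (a), $G_p^*(f)=Z_f$ with probability tending to one. A strip $|\Im z|<t$ contributes $O(t)$ in $L^2$ to the integral defining $Z_f$. Outside the strip, Cauchy's formula shows that the integrand is Lipschitz as a map from $z$ to $L^2$, uniformly in $p$. Thus $Z_f$ is approximated in $L^2$, uniformly in $p$, by Riemann sums with non-real nodes placed symmetrically about the real axis. These sums are variables $Z$ as in Lemma \ref{fdd}. The corresponding numbers $\sigma^2$ approximate, again uniformly in $p$,
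\[
\iint\Theta(z_1)\Theta(z_2)\Lambda_p(z_1,z_2)\,d^2z_1d^2z_2,
\]
which equals $\sigma_p^2(f)$ by (\ref{HS}). Lemma \ref{fdd} now gives (b). \qed

\subsection{Proof of Theorem \ref{main} and Remark \ref{rem}}\label{sec:thm1}

If $A$ is diagonal, then $\tilde\Gamma=\Gamma$, and if $\nu_4=3$, then $\kappa=0$. In both cases $\kappa\tilde\Gamma=\kappa\Gamma$. It remains to match the formulas, using that $R$ has eigenvalues $-\tilde\epsilon_k$.

\emph{The centering.} We have $\mathcal A_p=\kappa+\beta/\{1-\beta\Gamma(z,z)\}$. By (\ref{dot}),
\[
\mu=\mathcal A_p\av{A^2\dot RR}=\mathcal A_p\av{A^2R^3}+\dot s_pg,\qquad\text{where }g=\beta\mathcal A_p\av{A^3R^3}.
\]
Under the substitution $\omega=\beta s_p-x$, we have $\mathcal D_p(x)=-\av{AR_\omega}$, and (\ref{Y}) becomes
\begin{equation}\label{Y2}
\omega=\Psi(\omega)+g/p .
\end{equation}
By Lemma \ref{stab}, this equation has a unique solution $\tilde\omega$ in $\mathcal U$. So $\mathcal Y_p=\beta s_p-\tilde\omega$ is well defined, analytic and $o(1)$ on $\Omega$. The definition of $\mathcal X_p$ becomes
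\[
p(m_p+\mathcal X_p)=\mathcal A_p\av{A^2R^3}+\tr R_{\tilde\omega}.
\]
Subtract $\omega_*=\Psi(\omega_*)$ from (\ref{Y2}) and use (\ref{dPsi}). This gives $p(\tilde\omega-\omega_*)=g/\{1-\beta\Gamma(z,z)\}+o(1)$, and then, by (\ref{dot}),
\begin{equation}\label{shift}
\tr(R_{\tilde\omega}-R_*)=p(\tilde\omega-\omega_*)\av{AR_{\tilde\omega}R_*}=\dot s_pg+o(1).
\end{equation}
Hence $p(m_p+\mathcal X_p)=\tr R_*+\mu+o(1)$, uniformly on $\Omega$. Since $\int f\,dF_p=-(2\pi\ii)^{-1}\oint_{\mathcal C}fm_p\,dz$, we conclude that $G_p(f)=G_p^*(f)+o(1)$.

\emph{The covariance.} Let $\Gamma_k=p^{-1}\sum_{i\le k}a_i^2\tilde\epsilon_i(z_1)\tilde\epsilon_i(z_2)$, so that $\Gamma_0=0$ and $\Gamma_p=\Gamma$. Lemma \ref{stab}(a) and the Cauchy--Schwarz inequality give $|\beta\Gamma_k|\le1-\delta$, and $\Gamma_k-\Gamma_{k-1}=O(1/p)$. By Taylor's formula,
\begin{equation}\label{theta}
\frac1p\sum_{k=1}^p\vartheta_k=\sum_{k=1}^p(\Gamma_k-\Gamma_{k-1})\Big(\kappa+\frac{2\beta}{1-\beta\Gamma_{k-1}}\Big)=\kappa\Gamma-2\log(1-\beta\Gamma)+O(1/p).
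\end{equation}
By Condition \ref{c1}, $\beta$ converges. For large $|z|$, the maps $\omega\mapsto\beta\av{AR_\omega}$ are uniform contractions of the disc $|\omega|\le\sup_pb_1$, and they converge as $p\to\infty$. Their fixed points $\beta s_p(z)$ therefore converge, and so does $\Gamma$ for large $|z_1|,|z_2|$. By Vitali's theorem, $\Gamma$ converges locally uniformly on $\Omega^2$. Its limit is not identically zero, because $z_1z_2\Gamma\to\av{A^2}$ at infinity, uniformly in $p$, and $\lim_p\av{A^2}>0$. So (\ref{theta}) converges if and only if $\kappa$ does, which is the first point of Remark \ref{rem}. In that case $\Lambda_p\to\Lambda$ uniformly on the contours.

Every $f\in\mathcal M$ can be written near $[-2c,2c]$ as $f^{[1]}+\ii f^{[2]}$, with $f^{[1]},f^{[2]}\in\mathcal M$ real on the real axis. Apply Theorem \ref{general}(b) to all real linear combinations of these parts of $f_1,\ldots,f_l$. As $G_p$ is linear, L\'evy's continuity theorem proves Theorem \ref{main}.

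\emph{The printed sign.} Changing the sign of $\mathcal A_p$ in (\ref{Y}) replaces $g$ by $-g$ in (\ref{Y2}). By (\ref{shift}), this adds $-2\dot s_pg+o(1)$ to $p\mathcal X_p$. For $A=I$, $B=I$ and $\nu_4=3$, the function $-2\dot s_pg=-2m_p^5/(1-m_p^2)^2$ does not depend on $p$ and equals $2z^{-5}+O(|z|^{-7})$ at infinity. For $f(t)=t^4$, the statistic $G_p(f)$ is thus shifted by $2+o(1)$, which is the second point of Remark \ref{rem}. \qed

\end{document}
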